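# Extra Flights versus Passenger Takeoff and Landing Risk in Offshore Helicopter Pickup: Exact Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The safest way to collect employees from offshore installations by $k$ helicopter flights is given by the Shortest Processing Time (SPT) rule, but that rule may overload the helicopter. We ask how many flights of capacity $Q$ are needed so that no passenger undergoes more takeoffs and landings than in the SPT schedule. Under the non-split scenario, if the demands can be packed into $B$ flights, the worst-case answer is exactly $B+k-1$. Under the split scenario, if the total demand is at most $mQ$ and no single demand exceeds $Q/s$ for an integer $s\ge1$, the worst-case answer is exactly
$$\max\left\{m,\ k,\ \left\lceil \frac{m+k}{2}+\frac{k-1}{2s}\right\rceil\right\}.$$
Both upper bounds are achieved by polynomial-time algorithms, the first of which takes the packing as input. In particular, for $k=m$ and demands of at most $Q$, splitting reduces the required number of flights from the known $2m-1$ to $\lfloor 3m/2\rfloor$. The latter number is best possible even if only the total risk has to be preserved.

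**Keywords:** helicopter transportation, takeoff and landing risk, resource augmentation, bin-packing, splittable items, worst-case analysis.

## 1 Introduction

An offshore employee who returns to shore by helicopter sits through every stop that the helicopter makes after boarding. Takeoffs and landings account for much of the risk of the trip, so their number is a natural measure of the risk to that person. Qian et al. [2] incorporate this measure into helicopter routing. Gribkovskaia et al. [3] give complexity results and exact algorithms for non-split pickup and delivery.

Our starting point is the work of Qian, Strusevich, Gribkovskaia and Halskau [1] on pickup by several flights. They observe that without a capacity constraint the total risk is minimized by the SPT rule of machine scheduling. Let $m$ be the smallest number of flights that have enough seats for everybody. Two repairs of an overloaded SPT schedule with $m$ flights are analyzed in [1]. One keeps all demands whole, assumes that each fits into the helicopter, and uses up to $2m-1$ flights. The other keeps $m$ flights, splits some demands, and multiplies the total risk by at most $2-1/m$.

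The first repair has a property that the second lacks: nobody is made worse off. This suggests the following question, which to our knowledge has not been studied.

> How many flights are needed so that the limited capacity does not increase the risk of any passenger, and how many of these flights does splitting save?

We allow the uncapacitated schedule to have any number $k$ of flights and obtain the following answers.

- **Non-split scenario.** A packing of the demands into $B$ flights can be turned into a schedule with $B+k-1$ flights in which everybody is as safe as in the SPT schedule with $k$ flights. This is tight for all $B$ and $k$. It also gives the exact worst-case factor, $f/(f-B+1)$, by which capacity increases the total risk of $f\ge B$ flights.
- **Split scenario, demands of at most $Q/s$.** We determine the worst-case number of flights for all positive integers $m$, $k$ and $s$. The upper bound holds against any uncapacitated non-split schedule, not only the SPT one. For $k=m$ the number of extra flights is $\lceil (m-1)/(2s)\rceil$, whereas at least $\lceil (m-1)/s\rceil$ may be needed without splitting.
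- **Split scenario, total risk.** For demands of at most $Q$ and $k\ge m-1$, protecting the total risk alone requires as many flights in the worst case as protecting every passenger.

Section 2 gives the definitions and reviews related results. Sections 3 and 4 treat the non-split and split scenarios, and Section 5 lists open questions.

## 2 Problem Formulation and Links with Scheduling and Packing

We are given a set $N=\{1,\dots,n\}$ of installations with integer pickup demands
$$p_1\ge p_2\ge\dots\ge p_n\ge1 \tag{1}$$
and an integer capacity $Q$. Let $p(N)=\sum_{j\in N}p_j$ and $m=\lceil p(N)/Q\rceil$.

A *flight* leaves the heliport empty, visits distinct installations, takes at least one passenger at each, and returns. Its *load* is the number of passengers it brings back. A *schedule with $f$ flights* consists of at most $f$ flights that collect everybody. It is *feasible* if no load exceeds $Q$, and *non-split* if each installation is visited once. Under the split scenario several flights may visit an installation.

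A visit has *rank* $d$ if it is the $d$-th from the end of its flight. The passengers who board at that visit undergo $d$ takeoffs and $d$ landings, and we call $d$ their *exposure*. The *total risk* $R(S)$ of a schedule $S$ is the sum of all exposures.

A *reference schedule* is a non-split schedule $S^0$ with $k$ flights, not necessarily feasible. Let $d_j$ be the rank of the visit to installation $j$ in $S^0$. A schedule *dominates* $S^0$ if, for each $j$, every passenger from installation $j$ has exposure at most $d_j$. If $S$ dominates $S^0$, then $R(S)\le R(S^0)$. The same holds for every risk measure that is non-decreasing in the individual exposures.

The main reference schedule is $S_{SPT}(k)$, in which $d_j=\lceil j/k\rceil$. It minimizes the total risk of $k$ uncapacitated flights [1, 4].

Comparing a constrained solution with an ideal one that has fewer machines is known in scheduling as resource augmentation; see Phillips et al. [5]. Rustogi and Strusevich [6] study the effect of extra machines on the total completion time without capacities. We need one estimate of that type, which we do not claim as new, and include a short proof.

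**Lemma 1** *If $k\le f$, then $R(S_{SPT}(k))\le \frac fk R(S_{SPT}(f))$.*

**Proof:** With $p_{n+1}=0$, we have
$$kR(S_{SPT}(k))=\sum_{i=1}^n(p_i-p_{i+1})\,\varphi_i(k),\qquad \varphi_i(k)=k\sum_{t\ge0}\max\{i-tk,0\}.$$
The function $\varphi_i$ is continuous for real $k>0$. Where $q=\lfloor i/k\rfloor$ is constant, it equals $(q+1)(ik-qk^2/2)$ and has derivative $(q+1)(i-qk)\ge0$. Hence $kR(S_{SPT}(k))$ is non-decreasing in $k$. ∎

Call the set $\{j\in N: d_j=d\}$ *level* $d$. Each level has at most $k$ installations. A flight is *proper* if it visits at most one installation of each level. If a proper flight makes its visits in decreasing order of level, then a visit to level $d$ has rank at most $d$. Thus, any schedule of proper flights can be routed so that it dominates $S^0$.

Forming proper non-split flights is a case of bin-packing with a partition matroid constraint. Doron-Arad et al. [7] give an asymptotic approximation scheme for that problem. Their Lemma 1.2 also implies that $(1+2/s)\max\{m,k\}+2$ proper non-split flights suffice if all demands are at most $Q/s$ and $s\ge3$.

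If items may be split and there are no levels, the wrap-around rule of McNaughton [8] fills the bins completely. Splitting has also been studied with a bound on the number of pieces per bin [9] and with a bound on the number of split items [10]. We are not aware of exact bounds for splittable items under a partition constraint. Section 4 provides such bounds.

## 3 Non-Split Scenario

In this section a feasible non-split schedule with $B$ flights is given, for example by a bin-packing algorithm. In particular, $p_1\le Q$ and $B\ge m$.

For $k\ge m$, a dominating schedule is provided by the argument behind Algorithm SPTu of [1]. At most $m-1$ flights of $S_{SPT}(k)$ are overloaded, and each becomes feasible when its last installation is moved to a flight of its own. For $k<m$ this argument fails, since the SPT flights can be overloaded many times over.

The algorithm below works for every $k$. It releases the seats of the given schedule in the order (1), so that smaller demands can use the room vacated by larger ones. The latter idea is familiar from the grouping technique of Fernandez de la Vega and Lueker [11].

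**Algorithm Release**

**Step 1.** Create empty flights $M_1,\dots,M_{B+k-1}$. Define their numbers of available seats by $w_i:=0$ for $i\le B$ and $w_i:=Q$ for $i>B$.

**Step 2.** For $j$ from 1 to $n$ do

- **(a)** If installation $j$ belongs to the $i$-th flight of the given schedule, set $w_i:=w_i+p_j$.
- **(b)** Choose a flight $M_u$ that has $w_u\ge p_j$ and fewer than $\lceil j/k\rceil$ installations. Insert $j$ at the start of its route and set $w_u:=w_u-p_j$.

**Step 3.** Output the flights and stop.

The running time is $O(n\log n+n(B+k))$.

**Theorem 1** *Given a feasible non-split schedule with $B$ flights and an integer $k\ge1$, Algorithm Release finds a feasible non-split schedule with $B+k-1$ flights that dominates $S_{SPT}(k)$. For all $B$ and $k$ this number is best possible, even if only $R(S)\le R(S_{SPT}(k))$ is required.*

**Proof:** At all times $w_i\ge0$, and the load of $M_i$ plus $w_i$ is at most $Q$. Installation $j$ receives a rank of at most $\lceil j/k\rceil$, which later insertions do not change. It remains to show that the choice in Step 2(b) exists.

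Suppose that it fails for installation $j$, and let $c=\lceil j/k\rceil$. At that moment
$$\sum_i w_i=(k-1)Q+p_j. \tag{2}$$
No flight has more than $c$ installations. Call a flight *saturated* if it has exactly $c$, and let $h$ be the number of saturated flights.

The flight credited in Step 2(a) has at least $p_j$ available seats. It is therefore saturated, and $h\ge1$. Also $hc\le j-1<kc$, so $h\le k-1$. By (1), a saturated flight has a load of at least $cp_j$. Hence $cp_j\le Q$, and such a flight has at most $Q-cp_j$ available seats.

Every other flight has fewer than $p_j$ available seats. If it is empty, it has none, since otherwise its value $w_i$ would be $Q$ or a sum of demands of at least $p_j$ each. The number of non-empty unsaturated flights is at most $j-1-hc<(k-h)c$. Therefore
$$\sum_i w_i\le h(Q-cp_j)+(k-h)cp_j\le hQ+(k-1-h)cp_j\le(k-1)Q,$$
which contradicts (2).

For tightness, take $B-1$ installations of demand $Q$ and $Q$ installations of demand 1. They fit into $B$ flights. In a feasible non-split schedule with $f$ flights we have $f\ge B$, and the unit demands share at most $f-B+1$ flights. By convexity, for fixed $B$ and $k$,
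$$R(S)\ge\frac{Q^2}{2(f-B+1)},\qquad\text{while}\qquad R(S_{SPT}(k))=\frac{Q^2}{2k}+O(Q). \tag{3}$$
For large $Q$, the inequality $R(S)\le R(S_{SPT}(k))$ forces $f\ge B+k-1$. ∎

The trade-off between the number of flights and the total risk follows.

**Theorem 2** *If the demands can be packed into $B$ flights, then for every $f\ge B$ there is a feasible non-split schedule $S$ with $f$ flights such that*
$$\frac{R(S)}{R(S_{SPT}(f))}\le\frac{f}{f-B+1}.$$
*For no pair $B\le f$ can the right-hand side be reduced.*

**Proof:** Apply Theorem 1 and Lemma 1 with $k=f-B+1$. Tightness follows from (3) with $k=f$, as $Q$ grows. ∎

## 4 Split Scenario

In this section we assume that
$$p_j\le Q/s,\quad j\in N, \tag{4}$$
for an integer $s\ge1$. The case $s=1$ only says that each demand fits into the helicopter. Our main result is the following sufficient condition.

**Theorem 3** *Suppose that (4) holds, and let $S^0$ be any reference schedule with $k$ flights. Let $f\ge k$ be an integer such that $fQ\ge p(N)$ and*
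$$\bigl(fQ-p(N)\bigr)+(f-k)Q\ \ge\ (k-1)\,Q/s. \tag{5}$$
*Then a feasible split schedule with $f$ proper flights that dominates $S^0$ can be found in polynomial time.*

For $f=k$, condition (5) has the form of Graham's bound for list scheduling [12]. For $f>k$ it counts the seats of every extra flight twice. Informally, an extra flight supplies both seats and one more visit at each level, and that visit allows a demand to be split.

### 4.1 The merging procedure

In Sections 4.1 and 4.2 we measure demands in units of $Q/s$ passengers. Installations become *items* with sizes in $[0,1]$, and the capacity becomes $s$. A flight is *full* if its load is exactly $s$. Items of size zero are allowed. A *transversal* of a family of levels consists of one item from each of them. If no family is named, all levels are meant. The size of a set of items is the sum of their sizes.

**Lemma 2** *Consider the selections of exactly $h$ items from each level of a family. Let $b-a\ge1$. If some selection has size at most $b$ and some has size at least $a$, then a selection with size in $[a,b]$ can be found in polynomial time.*

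**Proof:** Pass from the lightest selection to the heaviest one by exchanging one item at a time within a level. An exchange alters the size by at most 1, so the first selection of size at least $a$ is as required. ∎

The next lemma uses $c$ flights to remove $c-1$ items from every level without wasting a seat.

**Lemma 3** *Let every level have $c$ items, where $1\le c\le s+1$, and let their total size be $sc+z$, where $z\le s+1$. Suppose that either*

*(i) $z\ge c-1$, or*

*(ii) every transversal has size at least $s$.*

*Then $c$ full proper flights can be formed in polynomial time so that at most one item, possibly of reduced size, remains in each level.*

**Proof:** In both cases $z\ge0$. We form the flights one at a time. Let $g$ be the number of flights still to be formed, and define
$$\rho(g)=g+s-\max\{c,z\}.$$
For $g\ge1$ we have $\rho(g)\ge g-1\ge0$.

*The state.* Each level is either *free* or *tight*. A free level has $g$ items, all of their original size. A tight level has $g+1$ items, at most one of which has been reduced. Initially all levels are free.

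We also keep a *reservation* $\beta\in[0,1)$, initially zero. If $\beta>0$, then one earlier flight has load $s-\beta$ and is waiting for an amount $\beta$ from a designated tight level, which it does not yet use. The item that supplies this amount is chosen later. All items of the designated level and of the free levels have size at least $\beta$. All other earlier flights are full.

Let $V$ and $W$ be the total sizes of the tight and the free levels, with the reservation not deducted. Then
$$V+W=sg+z+\beta. \tag{6}$$
Put $\Phi=W/g+\beta$. While $g\ge1$, we maintain at least one of the following conditions:

- **(A)** $\Phi\ge\rho(g)+1$;
- **(B)** $\Phi\ge\rho(g)$, $\beta=0$, and at most $c-g$ levels are tight.

Initially (B) holds, because $\Phi=s+z/c\ge s\ge\rho(c)$.

For a free level $d$, let $a_d$ and $b_d$ be the smallest and the largest size in it. Let $\alpha$ be the sum of $a_d$ over the free levels, so that $\alpha\le W/g$.

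*Choosing the items of the tight levels.* For a transversal $T$ of the tight levels (empty if there are none), define $r(T)=s+\beta-\mathrm{size}(T)$. We claim that $T$ can be chosen with
$$\rho(g)\le r(T)\le\Phi. \tag{7}$$
By (6), the average of $r(T)$ over all $T$ is
$$\bar r=s+\beta-\frac{V}{g+1}=\frac{s-z+g\Phi}{g+1}. \tag{8}$$

First, some $T$ has $r(T)\le\Phi$. Under (i), $\max\{c,z\}\le z+1$, so $s-z\le\rho(g)\le\Phi$, and (8) gives $\bar r\le\Phi$. Under (ii), take an unreduced item from every tight level. Together with the smallest items of the free levels, these form a transversal of the original items. Hence $\mathrm{size}(T)+\alpha\ge s$, and $r(T)\le\alpha+\beta\le\Phi$.

If (B) holds, then every $T$ has size at most $c-g$. Thus $r(T)\ge s-c+g\ge\rho(g)$, and (7) follows. If (A) holds, then (8) and $s-z\ge\rho(g)-g$ give $\bar r\ge\rho(g)$. The interval in (7) then has length at least 1, and Lemma 2 proves the claim.

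Fix such a $T$ and write $r=r(T)\ge0$. The next flight is formed in one of two ways.

*Case 1: $r\le\alpha$.* If $\beta>0$, the item of $T$ in the designated level gives an amount $\beta$ to the waiting flight, which becomes full. The new flight takes the rest of $T$ and has room $r$ left.

Scan the free levels in non-increasing order of $a_d$ and load the smallest item of each, stopping at the first such item that does not fit. Let $\beta'$ be the room that remains. If all these items fit, then $\beta'=0$, since $r\le\alpha$. Otherwise the scan stops at a level $d'$ with $\beta'<a_{d'}\le1$. Make $\beta'$ the new reservation, with designated level $d'$ if $\beta'>0$.

The free levels from which nothing was loaded have $g$ items and become tight. The others stay free, and their items have size at least $\beta'$ by the order of the scan. If $g\ge2$, the new value of $\Phi$ satisfies
$$\Phi'\ \ge\ \beta'+\sum_{d\text{ still free}}a_d\ =\ r\ \ge\ \rho(g)=\rho(g-1)+1.$$
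Thus (A) holds for the next flight.

*Case 2: $r>\alpha$.* A free level exists. Otherwise $0<r\le\Phi=\beta<1$, which contradicts both (A) and (B).

We keep the reservation pending. The new flight takes all of $T$ and has room $r_0=r-\beta$ left, where $0\le\alpha-\beta<r_0\le W/g$. We find a free level $d$ and a transversal of the other free levels, of size $y$, such that
$$y\le r_0\le y+b_d,\qquad y+a_d\le W/g. \tag{9}$$
If $r_0\le\alpha$, take any free level $d$ and the smallest items of the others. Then $y=\alpha-a_d\le\alpha-\beta$, and (9) holds.

If $r_0>\alpha$, start from the smallest items and replace them by the largest ones, one level at a time. The final size is at least $W/g\ge r_0$. Let $d$ be the level whose replacement first brings the size to at least $r_0$, and keep the current items of the other levels. Then $y+a_d<r_0\le y+b_d$, and (9) holds again.

Load this transversal and an amount $r_0-y$ of the largest item of level $d$. The flight is now full. The rest of that item, possibly of size zero, stays in level $d$, which becomes tight. The total size of level $d$ was at most $a_d+g-1$, so by (9) the new value of $W$ satisfies
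$$W'\ge W-y-a_d-(g-1)\ge(g-1)\left(\frac Wg-1\right).$$
If $g\ge2$, this gives $\Phi'\ge\Phi-1$. The reservation is unchanged and exactly one level has become tight. Hence whichever of (A) and (B) held still holds.

In both cases every level that was already tight loses one item, and the state has the required form with $g-1$ in place of $g$. When $g$ reaches zero, the free levels are empty and each tight level has one item. A pending reservation is supplied by the last item of its designated level. All $c$ flights are then full and proper. ∎

### 4.2 The algorithm

In the algorithm, $k$ denotes the current number of items per level, $f$ the number of unused flights, and $P$ the total remaining size. Put $e=f-k$ and $\sigma=sf-P$. The hypotheses of Theorem 3 read
$$e\ge0,\qquad\sigma\ge0,\qquad\sigma+se\ge k-1. \tag{10}$$

**Algorithm Dominate**

**Step 1.** Add items of size zero so that every non-empty level of $S^0$ has $k$ items.

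**Step 2.** If no transversal has size above $s$, partition the items into $k$ transversals, make each a flight, and go to Step 6.

**Step 3.** If $\sigma\ge1$ and some transversal has size at most $s$, make a flight of a transversal with size in $[s-1,s]$. Set $k:=k-1$, $f:=f-1$ and return to Step 2.

**Step 4.** If $s(e-1)\ge k-1$, form one full flight from the heaviest transversal, keeping its items with their reduced sizes (possibly zero). Set $f:=f-1$ and return to Step 2.

**Step 5.** Set $c:=\min\{s+1,\ k-s(e-1)\}$.

- **(a)** If $0<\sigma<1$, add a dummy level with one item of size $\sigma$ and $k-1$ items of size zero, so that $\sigma$ becomes 0.
- **(b)** If $\sigma=0$, select $c$ items from each level with total size $sc+z$, where $c-1\le z\le s+1$. Otherwise select the $c$ smallest items of each level.
- **(c)** Apply Lemma 3 to the selection. In each level, replace the selected items by the remaining one, or by an item of size zero if none remains. Set $k:=k-c+1$, $f:=f-c$ and return to Step 2.

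**Step 6.** Delete dummy passengers and visits at which nobody boards. Route each flight in decreasing order of level and stop.

**Proof of Theorem 3:** We show that every step can be performed and preserves (10) and $k\ge1$. Past Step 2, some transversal has size above $s$.

If Step 3 applies, there are two different transversals, so $k\ge2$. The required transversal exists by Lemma 2. The step keeps $e$, reduces $k$ by 1 and reduces $\sigma\ge1$ by at most 1. Thus (10) is preserved.

If Step 3 does not apply, then $e\ge1$. Indeed, if all transversals have size above $s$, then $sf\ge P>sk$. Otherwise $k\ge2$ and $\sigma<1$, so (10) gives $se>k-2\ge0$.

Step 4 keeps $\sigma$ and $k$ and reduces $e$ by 1. Its own condition guarantees (10).

In Step 5 we have $2\le c\le k$, because $e\ge1$ and Step 4 does not apply. If $\sigma<1$, then (10) implies $se\ge k-1$, since both sides are integers. Hence Step 5(a) preserves (10). After it, the average size of a selection of $c$ items per level is $cP/k=sc+\bar z$, where
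$$\bar z=\frac{c(se-\sigma)}{k}.$$
The definition of $c$ gives $se\le k-c+s$. Therefore
$$\bar z\le c+\frac ck(s-c)\le\max\{c,s\}\le s+1.$$

If $\sigma=0$, then also $\bar z\ge c(k-1)/k\ge c-1$. The interval $[c-1,s+1]$ has length at least 1, so Lemma 2 provides the selection, and condition (i) of Lemma 3 holds.

If $\sigma\ge1$, then all transversals have size above $s$, since Step 3 did not apply. The smallest items give $z\le\bar z\le s+1$, and condition (ii) holds.

The $c$ flights of Step 5(c) are full, so $\sigma$ is unchanged, while $e$ drops by 1. We need $\sigma+s(e-1)\ge k-c$. For $c=s+1$ this is the last inequality of (10). For $c=k-s(e-1)$ it follows from $\sigma\ge0$.

Each iteration reduces $f$ by the number of flights it forms, and $f\ge k\ge1$ throughout. Hence the algorithm stops, having used no more flights than allowed. All flights are proper and feasible, so the schedule dominates $S^0$.

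Expressed in passengers, every amount loaded is obtained from $Q$ and the demands by additions and subtractions, and is therefore an integer. We may assume that $f\le n$, since otherwise each installation can have its own flight. The running time is then polynomial. ∎

**Example 1.** Let $Q=19$, and let installations $1,\dots,9$ have demands $19,19,5,4,3,3,2,1,1$, so that $m=3$. Take $S^0=S_{SPT}(3)$, $s=1$ and $f=4$.

Step 3 can form the flight $(9,6,3)$. Step 5 then forms the flight $(1)$ and the flight $(7,4,2)$, which takes 4 passengers from installation 2. The last flight is $(8,5,2)$, and it takes the other 15. Every passenger has the same exposure as in $S_{SPT}(3)$. No feasible non-split schedule with four flights dominates $S_{SPT}(3)$, because seven installations would have to share two flights.

### 4.3 Tightness

**Theorem 4** *Let $m$, $k$ and $s$ be positive integers, and define*
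$$F(m,k,s)=\max\left\{m,\ k,\ \left\lceil\frac{m+k}{2}+\frac{k-1}{2s}\right\rceil\right\}.$$
*If $p(N)\le mQ$ and (4) holds, then every reference schedule with $k$ flights is dominated by a feasible split schedule with $F(m,k,s)$ flights. For all $m$, $k$ and $s$ this number is best possible, even for the reference schedule $S_{SPT}(k)$.*

**Proof:** The value $f=F(m,k,s)$ satisfies the hypotheses of Theorem 3, which gives the upper bound.

For the lower bound, let $L=sm-1$, $D=sm+1$, $n=Dk$ and $Q=sn$. Take $L$ *large* installations of demand $n$ and $n-L$ *small* ones of demand 1. Then (4) holds and $(m-1)Q<p(N)\le mQ$. Consider a feasible schedule with $f$ flights that dominates $S_{SPT}(k)$. Clearly $f\ge m$.

Call a flight *open* if it visits a small installation. No exposure exceeds $D$, so no flight makes more than $D$ visits. There are $Dk-L>D(k-1)$ small installations. Hence at least $k$ flights are open, and $f\ge k$. It remains to prove that
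$$2(sf-L)\ge(s+1)k-L, \tag{11}$$
which is equivalent to $f\ge\frac{m+k}{2}+\frac{k-1}{2s}$. Since $sf>L$, we may assume that $L<(s+1)k$.

Form the bipartite graph whose vertices are the flights and the large installations, with an edge for each visit to a large installation. A connected component with $h$ flights and $\ell$ large installations has at least $h+\ell-1$ edges. Define its *deficit* as $\Delta=sh-\ell$. By feasibility $\Delta\ge0$, and $\Delta\ge1$ if the component contains an open flight. The deficits add up to at most $sf-L$.

Suppose that $L\le sk$. All large installations and exactly $sk-L$ small ones have $d_j\le s$. Consider a component with an open flight, and let its flights visit $x$ of these small installations. A flight has at most $s$ visits of rank at most $s$, so
$$h+\ell-1+x\le sh,\qquad\text{i.e.,}\qquad\Delta\ge h-1+x.$$
Adding $\Delta\ge1$ gives $2\Delta\ge h+x$. Summing over the components with an open flight, we obtain $2(sf-L)\ge k+(sk-L)$, which is (11).

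Suppose that $sk<L<(s+1)k$. All large installations and exactly $(s+1)k-L$ small ones have $d_j\le s+1$. If a component with an open flight serves $x$ of these small installations, then $h+\ell-1+x\le(s+1)h$. Hence $x\le\Delta+1\le2\Delta$, and summation gives (11) again. ∎

Three special cases deserve mention.

- For $k=m$ we get $F=m+\lceil(m-1)/(2s)\rceil$. In the instance above, an open flight of a non-split schedule carries at most $s-1$ large demands. A dominating non-split schedule therefore has $sf-k\ge L$, which for $k=m$ means $f\ge m+\lceil(m-1)/s\rceil$.
- For $s=1$ we get $F=\max\{m,\ k+\lfloor m/2\rfloor\}$.
- We have $F=m$ exactly when $k\le k^*=\lfloor(sm+1)/(s+1)\rfloor$. Thus, under (4), the minimum number $m$ of flights can give every passenger of the $j$-th largest installation an exposure of at most $\lceil j/k^*\rceil$. By Lemma 1 the total risk is then at most $(m/k^*)R(S_{SPT}(m))$, and $m/k^*$ tends to $1+1/s$ as $m$ grows.

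The assumption $p_j\le Q$ cannot be dropped. For $m\le k\le Q$, take $m-1$ demands of $Q+1$ and $k-m+1$ demands of 1. All exposures in $S_{SPT}(k)$ equal 1, so a dominating feasible schedule needs $2(m-1)+(k-m+1)=k+m-1$ flights.

Dominance is a stronger requirement than preserving the total risk. In the case $s=1$, $k=m$ considered in [1], the two nevertheless need the same number of flights in the worst case.

**Theorem 5** *Let $m$ and $k$ be positive integers with $k\ge m-1$. There is an instance with $\lceil p(N)/Q\rceil=m$ and all demands at most $Q$ in which every feasible split schedule $S$ with $R(S)\le R(S_{SPT}(k))$ has at least $F(m,k,1)=k+\lfloor m/2\rfloor$ flights.*

**Proof:** Let $Q=3k+1$. Take $L=m-1\le k$ large installations of demand $Q$ and $3k-L$ installations of demand 1. Then $R(S_{SPT}(k))=p(N)+3k$. Let $S$ be feasible, have $f$ flights, and satisfy $R(S)-p(N)\le3k$.

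Call a visit *main* if it has rank 1 and is made to a large installation. Every large installation has a main visit, since otherwise $R(S)-p(N)\ge Q>3k$. Let $t$ be the number of large installations that have exactly one main visit and for which the flight making that visit also stops elsewhere. Such a flight cannot take all $Q$ passengers of the installation, so the installation also has a visit that is not main. Thus at least $3k-L+t$ visits are not main.

Give each of the visits that are not main the weight $3-(d-1)$, where $d$ is its rank. Such a visit contributes at least $d-1$ to $R(S)-p(N)$. Hence the total weight is at least
$$3(3k-L+t)-3k=6k-3L+3t.$$

A flight without a main visit has weight at most $3+2+1=6$. A flight with a main visit has weight at most $2+1=3$, and weight 0 if it makes no other visit. Consider a large installation with $h$ main visits. If $h\ge2$, the flights making these visits weigh at most $3h\le6(h-1)$ together. If $h=1$, the flight weighs at most 3 when the installation is counted in $t$, and 0 otherwise. Hence the total weight is at most $6(f-L)+3t$.

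Comparing the two estimates gives $f\ge k+L/2$, and $\lceil L/2\rceil=\lfloor m/2\rfloor$. ∎

## 5 Conclusions and Future Research

We have determined how many flights are needed in the worst case to keep every passenger as safe as in the uncapacitated SPT schedule with $k$ flights. Without splitting, the number is $B+k-1$ for demands that can be packed into $B$ flights. With splitting and demands of at most $Q/s$, it is $F(m,k,s)$. For $k=m$ and demands of at most $Q$, the $2m-1$ flights used in [1] are unavoidable without splitting, while $\lfloor3m/2\rfloor$ are necessary and sufficient with it. Reversing the routes gives the same results for delivery.

Several questions remain open:

- Does the bound of Theorem 4 still hold if no installation may be visited more than twice?
- How many flights are needed under the split scenario to preserve only the total risk when $s\ge2$ or $k<m-1$?
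- Does Theorem 1 extend from the SPT schedule to arbitrary reference schedules?
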